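\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\setlist[enumerate]{label=\textup{(\roman*)}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}_{f}}
\newcommand{\Pro}{\mathrm{P}}
\newcommand{\bP}{\overleftarrow{\mathrm{P}}^{f}}
\newcommand{\fP}{\overrightarrow{\mathrm{P}}^{f}}
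\newcommand{\bE}{\overleftarrow{E}}
\newcommand{\fE}{\overrightarrow{E}}
\newcommand{\bC}{\overleftarrow{CC}}
\newcommand{\fC}{\overrightarrow{CC}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{\sffamily Bregman circumcenters: an elementary existence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the theorem of Ouyang and Wang on the existence of
Bregman circumcenters and the formulae for Bregman pseudo-circumcenters of a
finite set. No existence or characterization theorem for Bregman projections is
assumed. The backward circumcenter is obtained by an oblique projection, using
only linear algebra and strict convexity. This removes most of the original
hypotheses in that case, including finite dimension. The forward circumcenter
comes from one finite-dimensional minimization, and both pseudo-circumcenters
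come from the normal equations.
\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 52A41; Secondary 90C25, 47H05.

\noindent{\bfseries Keywords:}
Bregman circumcenter, pseudo-circumcenter, oblique projection, three point
identity.
}

\section{Introduction}

The circumcenter of a finite set $S$ is the point of $\aff S$ that is equidistant
from all points of $S$. It can be found by projecting any equidistant point onto
$\aff S$, an observation behind circumcentered methods in optimization; see
\cite{BBS,BOW}. Ouyang and Wang \cite{OW} extended this observation to Bregman
distances. They defined backward and forward circumcenters and
pseudo-circumcenters, and expressed each of the four through a projection of an
equidistant point. Their main theorem consists of
\cite[Theorems~3.7, 3.12, 4.6 and~4.10]{OW} together with the explicit formulae
in \cite[Theorems~3.14 and~4.12]{OW}. It is summarized in
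\cite[Corollary~6.1]{OW} and quoted in the sequel \cite[Fact~4.3]{O}. The only
proof known to us is the original one, which draws on the theory of backward
Bregman projections \cite{BB,BBC}, the theory of forward Bregman projections
\cite{BC03}, and the duality between the two \cite{BWYY}.

\emph{Our aim is to prove the whole theorem without these three inputs. The key
observation is that, under the convexity hypothesis already made in \cite{OW},
the forward Bregman projection onto $\aff S$ is the solution of a linear system,
and strict monotonicity of the gradient makes this system solvable.}

Writing $f$ for the function that generates the distance, we prove the following.
\begin{itemize}
\item[\textbf{R1:}] Theorem~\ref{t:back} constructs a backward circumcenter by
linear algebra. It needs only that $f$ be strictly convex on $\inte\dom f$, that
$\aff S\subseteq\inte\dom f$, that $\nabla f(\aff S)$ be convex, and that an
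equidistant point exist.
\item[\textbf{R2:}] Theorem~\ref{t:for} constructs the forward circumcenter
under the hypotheses of \cite{OW}, and shows that it is unique.
\item[\textbf{R3:}] Theorems~\ref{t:backps} and~\ref{t:forps} determine both
pseudo-circumcenters.
\end{itemize}

Several ingredients are known. The three point identity is in \cite{CT}. That
Bregman bisectors are flat in primal or in gradient coordinates is in \cite{NBN}.
Lemma~\ref{l:normal} condenses the linear algebra of \cite{BOW,OW}, and the
minimization in Theorem~\ref{t:for} is the usual direct method for backward
projections (compare \cite{BB}), which is short here because $\aff S$ is
finite-dimensional. Sets that are flat in both coordinate systems are called
doubly autoparallel in information geometry \cite{OI}, and the linearity of
projections onto such sets has a precedent in explicit maximum likelihood
estimates for patterned covariance matrices \cite{Sz}. Our main contribution is
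the proof of Theorem~\ref{t:back}\ref{t:back:P}.

Section~\ref{s:prelim} contains the two lemmas we need. The main theorem is
proved in Sections~\ref{s:back} and~\ref{s:for}. Section~\ref{s:dual}, which is
not used in that proof, recovers the two companion results of \cite{OW}.
Section~\ref{s:compare} compares hypotheses and proofs, and
Section~\ref{s:conclude} concludes.

\section{Preliminaries}\label{s:prelim}

\subsection*{Notation}
Let $\HH$ be a real Hilbert space, and let $\Gamma_0(\HH)$ be the class of proper
lower semicontinuous convex functions on $\HH$. The orthogonal projector onto a
closed affine subspace $W$ is $\Pro_W$. Our standing assumptions are that
\[
\boxed{\;f\in\Gamma_0(\HH)\text{ is G\^ateaux differentiable on }
U:=\inte\dom f\neq\varnothing\;}
\]
and that
\[
\boxed{\;S:=\{q_0,\dots,q_m\}\subseteq\dom f,\qquad A:=\aff S,\qquad
M:=A-A,\qquad I:=\{1,\dots,m\}.\;}
\]

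\subsection*{Legendre functions and an optimality condition}
Legendre functions are understood as in \cite[Definition~2.1]{OW}, following
\cite{BBC}. That definition includes the two properties that we use in the
existence proofs: $f$ is strictly convex on $U$, and $\dom\partial f=U$.
Outside Section~\ref{s:dual}, the next fact serves only to write
$(\nabla f)^{-1}$ as $\nabla f^*$, as the statements in \cite{OW} do.

\begin{fact}[{\cite[Corollary~5.5 and Theorem~5.10]{BBC}}]\label{f:inverse}
If $f$ is Legendre, then so is its conjugate $f^*$, and $\nabla f$ is a bijection
from $U$ onto $U^*:=\inte\dom f^*$ whose inverse is $\nabla f^*$.
\end{fact}

For $X\subseteq\HH$ we write $\nabla f(X):=\nabla f(X\cap U)$ and, if $f$ is
Legendre,
\begin{equation}\label{e:preimage}
\nabla f^*(X):=\nabla f^*(X\cap U^*)=\{y\in U:\nabla f(y)\in X\}.
\end{equation}
We shall also use Fermat's rule combined with the subdifferential sum rule.

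\begin{fact}[{\cite[Theorem~16.3 and Corollary~16.48]{BC17}}]\label{f:fermat}
Let $g\in\Gamma_0(\HH)$, and let $W$ be a closed affine subspace that meets
$\inte\dom g$. If $p$ minimizes $g$ over $W$, then $\partial g(p)$ meets
$(W-W)^\perp$.
\end{fact}

\subsection*{Bregman distances and projections}

\begin{definition}
For $y\in U$ put $\varphi(y):=\innp{y,\nabla f(y)}-f(y)$. The \emph{Bregman
distance} is
\begin{equation}\label{e:D}
\D(x,y):=f(x)-f(y)-\innp{x-y,\nabla f(y)}
=f(x)+\varphi(y)-\innp{x,\nabla f(y)}
\end{equation}
for $x\in\HH$ and $y\in U$, and $\D(x,y):=+\infty$ for $y\notin U$. Let
$W\subseteq\HH$. The \emph{backward projection} $\bP_W(y)$ of $y\in U$ is the set
of minimizers of $\D(\cdot,y)$ over $W\cap\dom f$. The \emph{forward projection}
$\fP_W(x)$ of $x\in\dom f$ is the set of minimizers of $\D(x,\cdot)$ over
$W\cap U$.
\end{definition}

\begin{lemma}\label{l:three}
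Let $x\in\HH$ and $p,y\in U$. Then
\begin{equation}\label{e:three}
\D(x,y)=\D(x,p)+\D(p,y)+\innp{x-p,\nabla f(p)-\nabla f(y)}.
\end{equation}
If $f$ is strictly convex on $U$, then also
\begin{align}
x\neq y\quad&\Rightarrow\quad\D(x,y)>0,\label{e:pos}\\
p\neq y\quad&\Rightarrow\quad\innp{p-y,\nabla f(p)-\nabla f(y)}>0.\label{e:mono}
\end{align}
\end{lemma}

\begin{proof}
Substituting \eqref{e:D} gives \eqref{e:three}. The function $\D(\cdot,y)$ is
convex, nonnegative, and zero at $y$. If it vanished at $x\neq y$, then $f$ would
be affine on the segment $[y,x]$, whose initial part lies in $U$. This proves
\eqref{e:pos}. The inner product in \eqref{e:mono} equals $\D(p,y)+\D(y,p)$.
\end{proof}

\subsection*{The normal equations}

\begin{lemma}\label{l:normal}
Let $a_0,\dots,a_m\in\HH$ and $\lambda\in\RR^m$. Put $W:=\aff\{a_0,\dots,a_m\}$
and
\[
F:=\{x\in\HH:(\forall i\in I)\ \innp{x,a_i-a_0}=\lambda_i\}.
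\]
\begin{enumerate}
\item\label{l:normal:P} If $w\in F$, then $F=w+(W-W)^\perp$ and
$W\cap F=\{\Pro_W w\}$.
\item\label{l:normal:G} If $a_0,\dots,a_m$ are affinely independent, then
$W\cap F$ consists of the single point
\begin{equation}\label{e:gram}
c(a_0,\dots,a_m;\lambda):=a_0+\sum_{j\in I}\alpha_j(a_j-a_0),\qquad
\alpha:=G^{-1}\big(\lambda_i-\innp{a_0,a_i-a_0}\big)_{i\in I},
\end{equation}
where $G:=(\innp{a_i-a_0,a_j-a_0})_{i,j\in I}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:normal:P}: The vectors $a_i-a_0$ span $W-W$, and $\Pro_W w$ is the only
$x\in W$ with $x-w\perp W-W$.

\ref{l:normal:G}: For $x=a_0+\sum_j\alpha_j(a_j-a_0)$, the equations of $F$ read
$G\alpha=(\lambda_i-\innp{a_0,a_i-a_0})_{i\in I}$. The Gram matrix of linearly
independent vectors is invertible.
\end{proof}

\section{Backward Bregman circumcenters}\label{s:back}

In this section $S\subseteq U$. Put $B:=\aff\nabla f(S)$, $L:=B-B$, and
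$\beta_i:=\varphi(q_i)-\varphi(q_0)$ for $i\in I$.

\begin{definition}[{\cite[Definition~3.5]{OW}}]
Let $\bE_f(S):=\{x\in\dom f:\D(x,q_0)=\dots=\D(x,q_m)\}$. The sets of
\emph{backward circumcenters} and \emph{backward pseudo-circumcenters} are
\[
\bC_f(S):=A\cap\bE_f(S)\qquad\text{and}\qquad\bC^{ps}_f(S):=B\cap\bE_f(S).
\]
\end{definition}

The term $f(x)$ in \eqref{e:D} cancels from the equations of $\bE_f(S)$, so
\begin{equation}\label{e:bE}
\bE_f(S)=\dom f\cap
\{x\in\HH:(\forall i\in I)\ \innp{x,\nabla f(q_i)-\nabla f(q_0)}=\beta_i\}.
\end{equation}

\subsection*{Existence by oblique projection}

\begin{theorem}\label{t:back}
Let $z\in\bE_f(S)$.
\begin{enumerate}
\item\label{t:back:E} $\bC_f(S)=A\cap\dom f\cap(z+L^\perp)$.
\item\label{t:back:P} Suppose that $f$ is strictly convex on $U$, that
$A\subseteq U$, and that $\nabla f(A)$ is convex. Then $\fP_A(z)$ consists of one
point, and this point belongs to $\bC_f(S)$.
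\end{enumerate}
\end{theorem}

\begin{proof}
\ref{t:back:E}: Apply Lemma~\ref{l:normal}\ref{l:normal:P} to the system in
\eqref{e:bE}.

\ref{t:back:P}: The set $\nabla f(A)-\nabla f(A)$ is convex and symmetric, so
\[
N:=\{t(\nabla f(a)-\nabla f(b)):t>0,\ a,b\in A\}
\]
is a linear subspace. By \eqref{e:mono}, a nonzero vector
$t(\nabla f(a)-\nabla f(b))$ of $N$ has positive inner product with $a-b\in M$.
Hence
\begin{equation}\label{e:transversal}
N\cap M^\perp=\{0\}.
\end{equation}
Thus $\Pro_M$ is injective on $N$, and $N$ is finite-dimensional. A vector of $N$
orthogonal to $\Pro_N(M)$ is orthogonal to $M$, so \eqref{e:transversal} also
gives $\Pro_N(M)=N$. Therefore some $p\in q_0+M=A$ satisfies
$\Pro_Np=\Pro_Nz$, that is, $z-p\perp N$. Now \eqref{e:three} becomes
\[
(\forall a\in A)\qquad\D(z,a)=\D(z,p)+\D(p,a),
\]
with all terms finite. By \eqref{e:pos}, $\fP_A(z)=\{p\}$. Taking $a=q_i$ shows
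that $\D(p,q_i)$ does not depend on $i\in\{0,\dots,m\}$, so $p\in\bC_f(S)$.
\end{proof}

\begin{example}\label{ex:oblique}
Let $f(x):=e^{x_1}+2e^{x_2}$ on $\RR^2$ and $S:=\{(0,0),(1,1)\}$. Then
$\nabla f(A)=\{t(1,2):t>0\}$ and $N=\RR(1,2)$, so the point constructed above is
$p=\frac13(z_1+2z_2)(1,1)$. By \eqref{e:bE}, $\bE_f(S)$ is the line
$z_1+2z_2=3/(e-1)$. Hence $p=\frac{1}{e-1}(1,1)$ is a backward circumcenter.
Since $\nabla f(A)$ is not closed, \cite[Theorem~3.7(ii)]{OW} does not apply here.
\end{example}

\subsection*{Formulae for the backward pseudo-circumcenter}

\begin{theorem}\label{t:backps}
The set $\bC^{ps}_f(S)$ has at most one point. Moreover:
\begin{enumerate}
\item If $z\in\bE_f(S)$, then
$\bC^{ps}_f(S)=B\cap\dom f\cap(z+L^\perp)=\{\Pro_Bz\}\cap\dom f$.
\item If $\nabla f(q_0),\dots,\nabla f(q_m)$ are affinely independent, then, in
the notation \eqref{e:gram},
\[
\bC^{ps}_f(S)=\{c(\nabla f(q_0),\dots,\nabla f(q_m);\beta)\}\cap\dom f.
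\]
\end{enumerate}
In either case the set is nonempty if $B\subseteq\dom f$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{l:normal} with $a_i=\nabla f(q_i)$ and $\lambda=\beta$. Then
$W=B$, and $\bC^{ps}_f(S)=W\cap F\cap\dom f$ by \eqref{e:bE}.
\end{proof}

\section{Forward Bregman circumcenters}\label{s:for}

In this section $f$ is Legendre, and $S$ is only assumed to lie in $\dom f$. Put
$\eta_i:=f(q_i)-f(q_0)$ for $i\in I$.

\begin{definition}[{\cite[Definition~4.5]{OW}}]
Let $\fE_f(S):=\{y\in U:\D(q_0,y)=\dots=\D(q_m,y)\}$. The sets of \emph{forward
circumcenters} and \emph{forward pseudo-circumcenters} are
\[
\fC_f(S):=A\cap\fE_f(S)\qquad\text{and}\qquad
\fC^{ps}_f(S):=\nabla f^*(A)\cap\fE_f(S).
\]
\end{definition}

This time the term $\varphi(y)$ in \eqref{e:D} cancels, and \eqref{e:preimage}
gives
\begin{equation}\label{e:fE}
\fE_f(S)=\nabla f^*\big(\{x\in\HH:(\forall i\in I)\ \innp{x,q_i-q_0}=\eta_i\}\big).
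\end{equation}

\subsection*{Existence by finite-dimensional minimization}

\begin{theorem}\label{t:for}
Let $z\in\fE_f(S)$.
\begin{enumerate}
\item\label{t:for:E} $\fC_f(S)=A\cap\nabla f^*(\nabla f(z)+M^\perp)$.
\item\label{t:for:P} If $A\cap U\neq\varnothing$, then $\bP_A(z)$ consists of one
point, and $\fC_f(S)=\bP_A(z)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{t:for:E}: Apply Lemma~\ref{l:normal}\ref{l:normal:P} to the system in
\eqref{e:fE}, with $w=\nabla f(z)$.

\ref{t:for:P}: Put $g:=\D(\cdot,z)\in\Gamma_0(\HH)$ and $V:=\spn(S\cup\{z\})$. By
\eqref{e:pos} and lower semicontinuity, $g$ is at least some $\delta>0$ on the
compact set $\{x\in V:\norm{x-z}=1\}$. As $g$ is convex and $g(z)=0$, we get
$g(x)\geq\delta\norm{x-z}$ whenever $x\in V$ and $\norm{x-z}\geq1$. So the
sublevel sets of $g$ in $A$ are compact, and $g$ has a minimizer $p$ over $A$.

By Fact~\ref{f:fermat}, $\partial g(p)=\partial f(p)-\nabla f(z)$ meets
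$M^\perp$. Hence $p\in\dom\partial f=U$ and
$\nabla f(p)-\nabla f(z)\in M^\perp$, so $p\in\fC_f(S)$ by \ref{t:for:E}. This
applies to every minimizer, so $\varnothing\neq\bP_A(z)\subseteq\fC_f(S)$.
Finally, any $p,p'\in\fC_f(S)$ satisfy $p-p'\in M$ and
$\nabla f(p)-\nabla f(p')\in M^\perp$ by \ref{t:for:E}, and so $p=p'$ by
\eqref{e:mono}.
\end{proof}

\subsection*{Formulae for the forward pseudo-circumcenter}

\begin{theorem}\label{t:forps}
The set $\fC^{ps}_f(S)$ has at most one point. Moreover:
\begin{enumerate}
\item If $z\in\fE_f(S)$ and $v:=\Pro_A\nabla f(z)$, then
$\fC^{ps}_f(S)=\nabla f^*(A)\cap\nabla f^*(\nabla f(z)+M^\perp)=\nabla f^*(\{v\})$.
\item If $q_0,\dots,q_m$ are affinely independent and $v:=c(q_0,\dots,q_m;\eta)$,
then $\fC^{ps}_f(S)=\nabla f^*(\{v\})$.
\end{enumerate}
In either case the set is nonempty exactly when $v\in U^*$, which holds if
$A\subseteq U^*$.
\end{theorem}

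\begin{proof}
Apply Lemma~\ref{l:normal} with $a_i=q_i$ and $\lambda=\eta$. Then $W=A$. Since
preimages preserve intersections, \eqref{e:preimage} and \eqref{e:fE} give
$\fC^{ps}_f(S)=\nabla f^*(W)\cap\nabla f^*(F)=\nabla f^*(W\cap F)$.
\end{proof}

\section{Duality and projections onto affine subspaces}\label{s:dual}

The main theorem is now proved. Two further results are highlighted in \cite{OW},
namely its Theorems~5.1 and~2.9. We include them for completeness and claim no
new idea for their proofs. In this section $f$ is Legendre.

\begin{proposition}
Suppose that $S\subseteq U$, and put $S^*:=\nabla f(S)$. Then
\begin{align*}
\bE_f(S)\cap U&=\nabla f^*\big(\fE_{f^*}(S^*)\big),&
\bC^{ps}_f(S)\cap U&=\nabla f^*\big(\fC^{ps}_{f^*}(S^*)\big),\\
\fE_f(S)&=\nabla f^*\big(\bE_{f^*}(S^*)\big),&
\fC_f(S)&=\nabla f^*\big(\nabla f(A)\cap\bE_{f^*}(S^*)\big).
\end{align*}
\end{proposition}

\begin{proof}
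Since $\varphi=f^*\circ\nabla f$ and $f^{**}=f$, formula \eqref{e:D} and
Fact~\ref{f:inverse} give $\D(x,y)=\mathrm{D}_{f^*}(\nabla f(y),\nabla f(x))$ for
$x,y\in U$. This is the left column. For the right column, intersect the two
identities with $\aff S^*$ and $A$, respectively, and use
$X\cap\nabla f^*(Y)=\nabla f^*(\nabla f(X)\cap Y)$.
\end{proof}

\begin{proposition}
Let $W$ be a closed affine subspace that meets $U$, and let $y\in U$. Then
$\bP_W(y)$ and $\fP_W(y)$ lie in $W\cap U$, and the following hold for
$p\in W\cap U$.
\begin{enumerate}
\item\label{p:b} $\bP_W(y)=\{p\}$ if and only if
$\nabla f(y)-\nabla f(p)\perp W-p$, if and only if
$\D(u,y)=\D(u,p)+\D(p,y)$ for all $u\in W$.
\item\label{p:f} Suppose that $\HH=\RR^n$, that $f$ is $C^2$ on $U$, and that
$\D(y,\cdot)$ is strictly convex on $U$. Then $\fP_W(y)=\{p\}$ if and only if
$\nabla^2f(p)(y-p)\perp W-p$, if and only if
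$\D(u,y)=\D(u,p)+\mathrm{D}_{\D}((u,u),(y,p))$ for all $u\in W$. In the last term,
$\D(u,u)$ is read as $0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The inclusion for $\fP_W(y)$ holds by definition. Fact~\ref{f:fermat} and
$\dom\partial f=U$ give the other inclusion and show that the first condition in
\ref{p:b} implies the second. The second implies the third by \eqref{e:three},
and the third implies the first by \eqref{e:pos}.

In \ref{p:f}, the first equivalence holds because the strictly convex function
$\D(y,\cdot)$ has gradient $\nabla^2f(p)(p-y)$ at $p$. Expanding
$\mathrm{D}_{\D}$ and using \eqref{e:three} gives
\[
\D(u,p)+\mathrm{D}_{\D}((u,u),(y,p))=\D(u,y)+\innp{u-p,\nabla^2f(p)(y-p)}.
\]
All terms are finite for $u$ near $p$, and the second equivalence follows.
\end{proof}

\section{A comparison with the original proof}\label{s:compare}

Theorem~\ref{t:back} contains \cite[Theorem~3.7]{OW}. Besides $A\subseteq U$ and
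the convexity of $C:=\nabla f(A)$, the existence statement there assumes that
\begin{itemize}
\item $\HH=\RR^n$, $f$ is Legendre, and $\dom f^*$ is open;
\item $f$ allows forward Bregman projections, that is, $f$ is $C^2$ on $U$, and
$\D$ is jointly convex on $U\times U$ and strictly convex there in its second
variable;
\item $C$ is closed, and
$\pm(\nabla f(q_i)-\nabla f(q_0))\in
C-\overleftarrow{\mathrm{P}}^{f^*}_{C}(\nabla f(z))$ for every $i\in I$.
\end{itemize}
Of this list we keep only strict convexity on $U$. The original proof obtains the
forward projection from \cite[Fact~2.6]{BC03}, passes to $f^*$, applies the
existence theorem \cite[Corollary~7.9]{BBC} and the variational inequality
\cite[Proposition~3.16]{BB} there, and returns through
\cite[Proposition~7.1]{BWYY}. The single relation \eqref{e:transversal} replaces
all of these steps. Since $\nabla f(z)$ never occurs in our argument, $z$ may also
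lie on the boundary of $\dom f$.

Theorem~\ref{t:for} contains \cite[Theorem~4.6]{OW} and adds uniqueness. The
original proof goes through \cite[Theorem~2.9]{OW}, and hence through the
existence and characterization of backward projections onto arbitrary closed
convex subsets of $\HH$. Ours uses the compactness of a finite-dimensional sphere
and Fact~\ref{f:fermat}.

Theorems~\ref{t:backps} and~\ref{t:forps} contain
\cite[Theorems~3.12, 3.14, 4.10 and~4.12]{OW}. Here the idea is the same as in
\cite{OW}, and the saving comes from solving the linear system once. Altogether,
the four theorems give all six assertions of \cite[Corollary~6.1]{OW}.

\section{Conclusions}\label{s:conclude}

Under the hypotheses of Ouyang and Wang, three of their four centers are found by
linear algebra: the two pseudo-circumcenters by orthogonal projection, in primal
or in gradient coordinates, and the backward circumcenter by oblique projection.
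Only the forward circumcenter calls for a minimization, and this takes place in a
finite-dimensional space.

\end{document}
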